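# A log-linear model for scattered observations of a parabolic SPDE: exact order of the information and efficient estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stationary solution of a linear parabolic SPDE on an interval is observed on a finite deterministic set of space-time points. We require only that the points stay away from the spatial boundary and that their positions have a non-degenerate empirical variance. We determine the Kullback–Leibler divergence and the Fisher information for volatility, curvature and diffusivity, up to multiplicative and additive constants which do not depend on the design. The answer is the residual sum of squares of a log-linear model for pairs of observations, plus two explicit geometric terms. This gives a necessary and sufficient condition for two parameter values to be asymptotically distinguishable. If the information grows polynomially in the sample size and the points are polynomially separated, maximum likelihood is asymptotically normal and efficient. Applications cover asynchronous sensors, staggered clocks and a single moving sensor, for which Hölder regularity 3/4 of the path is critical.

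## 1 Introduction

Inference for discretely observed parabolic SPDEs has mainly been developed on grids with $n$ times and $m$ sites. Bibinger and Trabs (2020), Cialenco and Huang (2020) and Chong (2020) use power variations. Bibinger and Bossert (2023) noticed that for $m\ll\sqrt n$ the logarithms of realized volatilities follow a linear regression on the site. Hildebrandt and Trabs (2021) found the rate $(m^3\wedge n^{3/2})^{-1/2}$ for separating diffusivity from volatility on a regular grid. So the amount of information depends on the shape of the design. We describe this dependence without assuming a grid, and show that it is governed by a log-linear model with one more explanatory variable.

We consider
$$dX_t(y)=\big(\theta_2\partial_y^2+\theta_1\partial_y+\theta_0\big)X_t(y)\,dt+\sigma\,dB_t(y),\qquad X_t(0)=X_t(1)=0,\tag{1}$$
and put
$$\alpha=\log(\sigma^2/\theta_2),\quad \kappa=\theta_1/\theta_2,\quad \tau=\tfrac12\log\theta_2,\quad \nu=\kappa^2/4-\theta_0/\theta_2 .$$
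As in Bibinger and Bossert (2023), $B$ is cylindrical in $L^2([0,1],e^{\kappa y}dy)$. Thus $X_t(y)=\sqrt2e^{-\kappa y/2}\sum_{j\ge1}x_j(t)\sin(\pi jy)$, with independent Ornstein–Uhlenbeck processes $x_j$ of volatility $\sigma$ and rates $\lambda_j=\theta_2(\pi^2j^2+\nu)$. The normalized volatility $\sigma^2/\sqrt{\theta_2}$ equals $e^{\alpha+\tau}$. The parameter $\eta=(\alpha,\kappa,\tau)$ ranges over a compact box $\Theta$. The nuisance parameter $\nu>-\pi^2$ cannot be estimated consistently in finite time and is held fixed.

**Assumption 1.** The solution is stationary. It is observed on a deterministic set $S\subset[0,1]\times[\delta,1-\delta]$ of $N$ points $p=(t_p,y_p)$ with $N^{-1}\sum_{p\in S}(y_p-\bar y)^2\ge\delta'$. Here $\bar y$ is the mean position and $\delta,\delta'>0$.

Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend on $\Theta,\nu,\delta,\delta'$, but not on $S$. Let $P_\eta=\mathcal N(0,\Sigma_\eta)$ be the law of the data and $\mathcal I$ the Fisher information matrix for $\eta$. Then $J=1/(\mathcal I^{-1})_{33}$ is the information on $\tau$ when $\alpha$ and $\kappa$ are unknown.

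The closest general result we know is the infill theory of Castruccio (2026) for stationary Gaussian fields. It excludes direction-dependent smoothness, and hence (1). Its efficiency theorem for irregular designs also assumes that the information has the largest possible order. Here that order is the main unknown.

Several of our tools are borrowed. Sums over dyadic cells which measure flatness go back to Jones (1990). One of our terms is a truncated energy of the type in Hedberg and Wolff (1983). Grouping pairs into $O(N)$ classes follows Callahan and Kosaraju (1995). Comparing Gaussian laws by extending a difference of covariances is classical (Ibragimov and Rozanov 1978), and our extensions use the decomposition of Whitney (1934).

Section 2 treats the curvature. Section 3 contains the main results, which Section 4 applies to specific designs. Section 5 contains the proofs.

## 2 Curvature estimation

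**Example 1.** For independent variables $Y_i\sim\mathcal N(0,e^{\alpha-\kappa y_i})$, the information on $(\alpha,\kappa)$ is $\frac12\sum_i(1,-y_i)^\top(1,-y_i)$. This is the information of a linear regression with noise variance 2.

The same formula holds asymptotically for (1), whatever the observation times are.

**Theorem 1.** Under Assumption 1,
$$\mathcal I_{11}=\frac N2,\qquad \mathcal I_{12}=-\frac12\sum_py_p,\qquad 0\le\mathcal I_{22}-\frac12\sum_py_p^2\lesssim N^{1/3}.$$

For known diffusivity, the Cramér–Rao bound for $\kappa$ is therefore $(2+O(N^{-2/3}))/\sum_p(y_p-\bar y)^2$. To first order, the finer geometry of $S$ matters only through the diffusivity.

## 3 A log-linear model for pairs and maximum likelihood estimation

For $p\ne q$ define the parabolic distance and the aspect ratio
$$d(p,q)=\max\big(|y_p-y_q|,|t_p-t_q|^{1/2}\big),\qquad u(p,q)=\frac{(y_p-y_q)^2}{|t_p-t_q|}\in[0,\infty].$$
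The increment between nearby points has approximate variance $V_\eta/2$, where
$$V_\eta(p,q)=e^{\alpha-\kappa(y_p+y_q)/2}\gamma_\tau(p,q),\qquad \gamma_\tau(p,q)=\mathbb E\big|y_p-y_q+e^\tau\sqrt{2|t_p-t_q|}\,Z\big|$$
and $Z$ is standard normal. Differentiating gives
$$\phi_\tau:=\partial_\tau\log\gamma_\tau=\frac1{\Omega(e^{-2\tau}u/2)},\qquad \Omega(z^2)=1+ze^{z^2/2}\int_0^ze^{-x^2/2}dx=\sum_{j\ge0}\frac{z^{2j}}{(2j-1)!!}.$$
Let $\phi_{\tau,\tau'}$ be the average of $\phi_s$ over $s$ between $\tau$ and $\tau'$, with $\phi_{\tau,\tau}=\phi_\tau$. For $v=\eta'-\eta$,
$$\log\frac{V_{\eta'}(p,q)}{V_\eta(p,q)}=v_1-v_2\frac{y_p+y_q}2+v_3\,\phi_{\tau,\tau'}(p,q).\tag{LLM}$$
The new explanatory variable equals 1 for time increments and 0 for space increments. Where it is constant, it is confounded with the intercept.

Pairs have to be counted correctly. A *cell* of size $\ell_Q=\ell\in\{1,\frac12,\frac14,\dots\}$ is a rectangle $Q=[i\ell^2,(i+1)\ell^2)\times[j\ell,(j+1)\ell)$ with $i,j\in\mathbb Z$. It has eight children. The *classes*
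$$\mathcal P_Q=\{(p,q)\in S^2:\ p\in Q,\ \ell_Q\le d(p,q)<2\ell_Q\}$$
partition the ordered pairs of distinct points. We call $Q$ *active* if $\mathcal P_Q\neq\emptyset$. The neighbours of $p$, seen from $q$, are measured by
$$\rho(p,q)=\max\Big\{\min\big(u(p,q)^2\epsilon,\,1/\epsilon\big):\ \epsilon=\frac{d(p,p')}{d(p,q)}\in\big(0,\tfrac18\big],\ p'\in S\Big\}.$$
Empty maxima are zero. For $\phi=\phi_{\tau,\tau'}$ put
$$\chi_Q=\max_{\mathcal P_Q}\phi^2\rho(p,q)\big(1+\rho(q,p)\big),\qquad \xi_Q=\max_{\mathcal P_Q}\phi(1-\phi),\qquad h_Q=\sum_{\substack{P\subset Q\\ \ell_P\le\ell_Q/32}}\frac{\ell_P}{\ell_Q}\,\xi_P .$$
Finally, let
$$\mathcal R(\phi)=\sum_{Q\text{ active}}\big(\chi_Q+\min(1,h_Q^2)\big),$$
$$\mathcal K(v;\phi)=\sum_{Q\text{ active}}\max_{\mathcal P_Q}\big(v_1-v_2y_p+v_3\phi(p,q)\big)^2+v_3^2\,\mathcal R(\phi),\qquad \mathcal G(\phi)=\min_{v:\,v_3=1}\mathcal K(v;\phi).$$
Thus $\mathcal G$ is the residual sum of squares from regressing $\phi$ on position, plus $\mathcal R$. The term $\chi_Q$ accounts for correlations involving the short increments at the ends of a long one. The term $h_Q$ accounts for many small, slightly tilted increments which together reveal a spatial gradient at the scale of $Q$.

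**Theorem 2.** Grant Assumption 1. For all $\eta,\eta'\in\Theta$ and $v=\eta'-\eta$,
$$\mathrm{KL}(P_\eta,P_{\eta'})+|v|^2\asymp\mathcal K(v;\phi_{\tau,\tau'})+|v|^2 .$$
Moreover, $v^\top\mathcal Iv+|v|^2\asymp\mathcal K(v;\phi_\tau)+|v|^2$ for all $v\in\mathbb R^3$, and
$$1+J\asymp1+\mathcal G(\phi_\tau).$$

There is no condition on gaps, clusters or synchronicity, and no logarithmic loss. We therefore obtain an exact criterion.

**Corollary 3.** Let a sequence of designs satisfy Assumption 1 with fixed $\delta,\delta'$, and fix $\eta\ne\eta'$. There are tests between $P_\eta$ and $P_{\eta'}$ with both error probabilities tending to zero if and only if $\mathcal K(\eta'-\eta;\phi_{\tau,\tau'})\to\infty$. The laws are mutually contiguous if and only if this quantity stays bounded.

Let $\hat\eta$ maximize over $\Theta$ the likelihood in which $\nu$ is replaced by an arbitrary fixed $\nu_*>-\pi^2$. Let $\hat{\mathcal I}$ be the information matrix at $(\hat\eta,\nu_*)$.

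**Theorem 4.** Let a sequence of designs with $N\to\infty$ satisfy Assumption 1 with fixed $\delta,\delta'$, and let $\eta$ be interior to $\Theta$. Suppose that, for some $a>0$, all distances in $S$ are at least $N^{-1/a}$ and $\mathcal G(\phi_\tau)\ge N^a$. Then there are vectors $\mathcal Z_N\xrightarrow{d}\mathcal N(0,\mathrm{Id}_3)$ such that, under $P_\eta$ and uniformly for bounded $x$,
$$\log\frac{dP_{\eta+\mathcal I^{-1/2}x}}{dP_\eta}=x^\top\mathcal Z_N-\frac{|x|^2}2+o_P(1),\qquad \mathcal I^{1/2}(\hat\eta-\eta)=\mathcal Z_N+o_P(1).$$
Furthermore, $\mathcal I^{-1/2}\hat{\mathcal I}\,\mathcal I^{-1/2}\to\mathrm{Id}_3$ in probability.

So $\hat\eta$ is efficient in the sense of Hájek and Le Cam, and $\hat{\mathcal I}$ yields feasible confidence intervals. The optimal local rate for the diffusivity is $\mathcal G^{-1/2}$. We do not claim efficiency when $\mathcal G$ grows more slowly than every power of $N$. Theorem 2 and Corollary 3 still apply in that case.

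## 4 Illustration for specific designs

**Corollary 5.** Grant Assumption 1. The following hold for large $m$ and $n$, with constants which also depend on those in the hypotheses.

(a) *Asynchronous sensors.* Let $m$ sites have spacings $\asymp1/m$. Let each be observed at its own times, at least once in every time interval of length $Cm^{-2}$. Then $J\asymp m^3$. If $m\to\infty$ and $m^3=o(N)$, then
$$(\mathcal I^{-1})_{22}\sim\frac2{\sum_p(y_p-\bar y)^2}.$$

(b) *Snapshots.* Let $n$ times have spacings $\asymp1/n$. At each of them, let every subinterval of $[\delta,1-\delta]$ of length $Cn^{-1/2}$ contain an observation. Then $J\asymp n^{3/2}$.

(c) *Staggered clocks.* Let $m\ge\sqrt n$ equidistant sites span $[\delta,1-\delta]$, and put $L=\lceil(m^2/n)^{1/3}\rceil$. Observe site $j$ at the times $(i+(j\bmod L)/L)/n$, $0\le i<n$. Then $J\asymp mn$.

(d) *One moving sensor.* Let $S=\{(i/n,f(i/n)):0\le i\le n\}$, where $f$ is Hölder continuous of order $H>1/2$. If $H>3/4$, then $J$ is bounded and $\theta_2$ has no consistent estimator. If $H\le3/4$ and $\int_0^{1-s}(f(t+s)-f(t))^2dt\gtrsim s^{2H}$ for small $s$, then
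$$J\asymp n^{3-4H}\log n\quad(H<3/4),\qquad J\asymp(\log n)^3\quad(H=3/4).$$

Parts (a) and (b) contain the grid rate of Hildebrandt and Trabs (2021). For equidistant sites and $n$ times, the bound in (a) is $24/((1-2\delta)^2nm)$. The estimator of Bibinger and Bossert (2023) has about $28.3$ in place of 24.

By (b) and (c), merely shifting the clocks of a dense array improves the rate from $n^{-3/4}$ to $(mn)^{-1/2}$. The logarithm for $H<3/4$ in (d) comes from $h_Q$, so this term cannot be dropped from Theorem 2.

## 5 Proofs of the theorems

### 5.1 Preliminaries

**The explanatory variable.** Write $\phi_{\tau,\tau'}=\Psi(u)$. Comparing coefficients gives $\Omega/2\le\Omega'\le\Omega$, $\Omega''\le\frac23\Omega'$ and $\Omega^{(j)}\le\Omega$. Hence
$$\Psi(0)=1,\qquad \Psi\asymp-\Psi'\asymp\Psi'',\qquad|\Psi^{(j)}|\lesssim_j\Psi.\tag2$$
It follows that $\Psi(u+x)\le e^{-x/C}\Psi(u)$ for $x\ge0$, and
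$$1-\phi\asymp\min(1,u)=\frac{(y_p-y_q)^2}{d^2},\qquad|\Psi(u)-\Psi(u')|\gtrsim\Psi(u)\min(1,|u-u'|).\tag3$$
Since $\rho\le u$, we have $\chi_Q\lesssim1$. If $(p,q)\in\mathcal P_Q$, $p'\in S$ and $\epsilon=d(p,p')/d(p,q)\le1/8$, then
$$\epsilon\,\phi(p,q)^2(1-\phi(p,q))^2\lesssim\chi_Q.\tag4$$

In the order of a derivative, $\partial_t$ counts twice. A kernel has *order* $i$ if it is smooth off the diagonal and its derivatives of order $j$ are $O(d^{i-j})$ on bounded sets. The kernel $V_\eta$ and its $\eta$-derivatives have order 1. The derivatives of $\phi$ are $O((1+u)^j\phi\,d^{-j})$. Moreover, $1-\phi=(y_p-y_q)^2\psi$, where $\psi\asymp d^{-2}$ has order $-2$.

**Norms.** Let $\mathcal W$ be the Hilbert space of functions on $\mathbb R^2$ with squared norm $\int f^2+|\nabla^2f|^2$, where $\nabla^2f:=(\partial_tf,\partial_y^2f)$. It is an algebra of continuous functions. Let $\Lambda$ be the matrix of its reproducing kernel on $S$. For a kernel $D$, let $\|D\|_S$ and $\|D\|_{\rm op}$ be the Hilbert–Schmidt and operator norms of $\Lambda^{-1/2}D\Lambda^{-1/2}$.

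Then $\|D\|_S$ is the least norm in $\mathcal W\otimes\mathcal W$ of a function which equals $D$ on $S^2$. The minimizer, as a bilinear form on the dual $\mathcal W^*$, has norm $\|D\|_{\rm op}$.

**Lemma 6.** We have $\Sigma_\eta\asymp\Lambda$ as quadratic forms, and $\|\partial_\eta\Sigma_\eta\|_{\rm op}\lesssim1$. The kernel $\Sigma_\eta+V_\eta/4$ and each of its $\eta$-derivatives are bounded in $\|\cdot\|_S$.

*Proof.* For a signed measure $\mu$ on $S$,
$$\mathrm{Var}\int e^{\kappa y/2}X\,d\mu=\frac{\sigma^2}{\pi}\sum_j\int\frac{|\int e^{i\omega t}\sin(\pi jy)\,d\mu|^2}{\omega^2+\lambda_j^2}\,d\omega .$$
Since $\lambda_j\asymp j^2$, this is comparable to the squared dual norm of $\mu$ for the analogue of $\mathcal W$ on $\mathbb R\times[0,1]$ with Dirichlet conditions. A cutoff in $y$ shows that it is comparable to $\|\mu\|_{\mathcal W^*}^2$. Multiplication by smooth, compactly supported functions of $y$ is bounded on $\mathcal W$. The weights $(\omega^2+\lambda_j^2)^{-1}$ have bounded logarithmic $\tau$-derivatives. This proves the first two claims.

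For $\nu=0$, the covariance is
$$\tfrac12e^{\alpha-\kappa(y+y')/2}\,\mathbb E\,g\big(y+e^\tau\sqrt{2|t-t'|}Z,\,y'\big),$$
where $g(\cdot,y')$ is the odd 2-periodic extension of $x\mapsto\min(x,y')-xy'$. The kink $-|x-y'|/2$ produces $-V_\eta/4$. All other kinks are at distance at least $2\delta$ from $y$. Their contributions are smooth and vanish to infinite order at $t=t'$. The remainder is thus smooth in $(p,q,\eta)$.

Changing $\nu$ changes the spectral weights and their $\tau$-derivatives by $O(j^2(\omega^2+j^4)^{-2})$. After a cutoff, the corresponding kernel has squared $\mathcal W\otimes\mathcal W$ norm $\lesssim\sum_j\int j^4(\omega^2+j^4)^{-2}d\omega<\infty$. ∎

The eigenvalues of $\Sigma_\eta^{-1}\Sigma_{\eta'}$ therefore lie in a fixed compact subset of $(0,\infty)$. Consequently,
$$\mathrm{KL}(P_\eta,P_{\eta'})\asymp-\log\int\sqrt{dP_\eta\,dP_{\eta'}}\asymp\|\Sigma_{\eta'}-\Sigma_\eta\|_S^2.\tag5$$
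The main work is the following proposition.

**Proposition 7.** Let $\phi=\phi_{\tau,\tau'}$, and let $c$ be an affine function with coefficients bounded by $K$. Put $R(p,q)=\phi(p,q)-c((y_p+y_q)/2)$. Let $D=UR$, with zero diagonal, where $U\asymp d$ is symmetric and of order 1. Assume $\|D\|_{\rm op}\lesssim1$. Set
$$b_Q=\max_{\mathcal P_Q}|\phi(p,q)-c(y_p)|,\qquad B^2=\sum_Qb_Q^2,\qquad M=\|D\|_S.$$
Then $1+M^2\asymp1+B^2+\mathcal R(\phi)$, with constants which also depend on $K$ and on those in the hypotheses.

**Cells.** From now on, sums run over cells meeting $S$, so that $\sum\ell_Q^4\lesssim1$. We write $Q^+$ for the parent of $Q$ and $Q^*$ for its $4\ell_Q$-neighbourhood. We write $\ell=\ell_Q$ when no confusion can arise.

There are $O(N)$ active cells. To see this, take nested maximal $2^{-j}$-separated subsets $S_j\subset S$. An active cell of size $2^{-j}$ has two distinct points of $S_{j+2}$ nearby, at mutual distance below $4\cdot2^{-j}$. One of them is not in $S_{j-2}$. Each point is charged in this way by $O(1)$ cells.

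Call a cell *full* if all its 64 grandchildren meet $S$. A full cell contains points $p,q,q'$ with $u(p,q)>4$, $u(p,q')<1$ and both distances at least $\ell/4$. So one of the two classes has $b\ge(\Psi(1)-\Psi(4))/2$. Hence, for every $c$,
$$\#\{\text{full cells}\}\lesssim B^2.\tag6$$

Fix a large integer $k$. Call $Q$ *thick* if more than $4^k/8$ of its $k$-th generation descendants meet $S$. Put
$$x_Q=\max_{p\in S\cap Q^*}|1-c(y_p)|,\qquad \beta_Q=\max_{\mathcal P_Q}\frac{|y_p-y_q|}\ell,\qquad \zeta_Q=\ell^2+\max_Pb_P,$$
where $P$ runs over the cells meeting $Q^*$ with $2^{-k-1}\ell\le\ell_P\le8\ell$. Then $\sum\zeta_Q^2\lesssim1+B^2$. By (3), $\beta_Q^2\lesssim x_Q+b_Q$.

**Lemma 8.** (i) If $Q$ is thick and $W\ell$ is the spatial width of $S\cap Q^*$, then $W^2+x_Q\lesssim\zeta_Q$.

(ii) If $z_Q\ge0$ is bounded and $z_Q\le z_{Q^+}/2+w_Q$, then $\sum z_Q^2\lesssim1+\sum w_Q^2+\sum_{\rm thick}z_Q^2$.

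(iii) $\sum\ell_Q^2\beta_Q^2\lesssim1+B$.

*Proof.* (i) The cell contains at least $4^k/32$ points of $S$ at mutual distances at least $2^{-k}\ell$. Two of them differ in position by $O(4^{-k}W\ell)$. This pair has $1-\phi\le C4^{-k}W^2$.

One of these separated points is at distance at least $2^{-k-1}\ell$ from both a leftmost and a rightmost point of $S\cap Q^*$. With one of the two it forms a pair with $1-\phi\ge W^2/C$. Here $C$ does not depend on $k$.

The two values of $\phi$ differ by at most $2\zeta_Q+KW\ell$. For large $k$ this gives $W^2\lesssim\zeta_Q$. The first pair then gives $x_Q\lesssim\zeta_Q$.

(ii) If $P$ is the $k$-th ancestor of $Q$, then $z_Q^2\le2\cdot4^{-k}z_P^2+2k\sum w^2$, with the sum along the chain from $Q$ to $P$. Sum this over all cells down to a finite generation. A cell $P$ which is not thick contributes at most $z_P^2/4$ on the right, and this is absorbed on the left.

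(iii) Apply (ii) to $z_Q=\ell\sqrt{x_Q}$ with $w=0$. Then use (i) and the Cauchy–Schwarz inequality. ∎

### 5.2 Proof of the lower bound in Proposition 7

Let $F$ be the minimal extension of $D$. It is symmetric. We write $F\mu=F(\cdot,\mu)\in\mathcal W$ for $\mu\in\mathcal W^*$.

Let $g_Q(f)$ be $\ell^{1/2}$ times the average of $\partial_yf$ against a fixed smooth density, rescaled to be supported in $Q$. Put
$$G_Q=F(g_Q,g_Q),\qquad E_Q(f)=\|\nabla^2f\|_{L^2(Q^*)},\qquad E_Q'(f)=\ell^{3/2}\Big(\ell^{-3}\int_{Q^*}|\nabla^2f|^{7/4}\Big)^{4/7}.$$
Note that $E_Q'\lesssim E_Q$.

We use the following embedding (Ladyženskaja et al. 1968, Ch. II, Lemma 3.3). If $f,\nabla^2f\in L^r$ on a rectangle and $3/2<r<3$, then $f$ is Hölder continuous of order $2-3/r$ with respect to $d$. Together with the Poincaré inequality modulo affine functions of $y$, and scaling, it gives
$$\begin{aligned}\big|f(p)-f(p')-(y_p-y_{p'})\ell^{-1/2}g_Q(f)\big|&\lesssim\min\big\{d(p,p')^{1/2}E_Q(f),\ \ell^{1/2}E'_Q(f)\big\},\\ \big|g_P(f)-(\ell_P/\ell)^{1/2}g_Q(f)\big|&\lesssim E_Q'(f).\end{aligned}\tag7$$
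Here $p,p'\in Q^*$, and $P\subset Q^*$ is a cell with $2^{-k}\ell\le\ell_P\le2\ell$. Call these $g_P$, and the functionals $\ell^{-1/2}(\delta_p-\delta_{p'})$, the *atoms* of $Q$. Define
$$w_Q=\sup_{\mu\text{ atom of }Q}E_Q(F\mu)+\|\nabla^2_p\nabla^2_qF\|_{L^2((Q^*\times Q^*)\cap\{d\ge2^{-k}\ell\})}.$$

We claim that $\sum w_Q^2\lesssim M^2$. For the second term this holds by bounded overlap.

For the first term, the Fourier transform of an atom is $O(\ell^{-1/2}\min(1,\ell s))$ at frequencies of parabolic size $s$. So atoms of scales $\ell'\le\ell$ have inner product in $\mathcal W^*$ at most
$$C(\ell\ell')^{-1/2}\int_0^\infty\min(1,\ell s)\min(1,\ell's)\,s^{-2}ds\lesssim(\ell'/\ell)^{1/3}.$$
Choose one atom per cell. A given point $p$ lies in $Q^*$ for $O(1)$ cells per scale, and the atoms of these cells satisfy Bessel's inequality up to a constant. Apply it to $\nabla_p^2F(p,\cdot)$ and integrate over $p$. This proves the claim. The same bound shows $|G_Q|\lesssim1$.

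Using (7) in each variable gives $G_{Q^+}=2G_Q+O(w_Q)$. For points in $Q^*$ it gives
$$F(\delta_p-\delta_{p'},\delta_q-\delta_{q'})=G_Q\frac{(y_p-y_{p'})(y_q-y_{q'})}\ell+O\big(w_Q\sqrt{\ell\,d(p,p')}\big).\tag8$$
Suppose $|G_Q|>\epsilon$. Then $Q$ belongs to the first $O(\log(1/\epsilon))$ generations, or some ancestor within that many generations, possibly $Q$ itself, has $w\gtrsim\epsilon$. Thus
$$\#\{Q:|G_Q|>\epsilon\}\le C_\epsilon(1+M^2).\tag9$$

Call two cells $P_1,P_2$ of size $2^{-k}\ell$ *separated* if $P_1^*$ and $P_2^*$ lie in $Q^*$ at distance at least $2^{-k}\ell$. Let $\mu_i$ be finitely supported with $|\mu_i(f)|\lesssim E_{P_i}(f)+|g_{P_i}(f)|$. Then $\mu_i-\ell_{P_i}^{-1/2}\mu_i(y)g_{P_i}$ is dominated by $E_{P_i}$. Also $F(g_{P_1},g_{P_2})=2^{-k}G_Q+O(w_Q)$. For separated cells it follows that
$$|F(\mu_1,\mu_2)|\lesssim w_Q+|G_Q\,\mu_1(y)\mu_2(y)|/\ell.\tag{10}$$

**Step 1: the residuals.** On $S^2$ we have $-2D(p,q)=F(\delta_p-\delta_q,\delta_p-\delta_q)$. By (8),
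$$b_Q\lesssim\beta_Q^2|G_Q|+w_Q+\ell\beta_Q .$$
Apply Lemma 8(ii) to $z_Q=x_Q|G_Q|$, and then use Lemma 8(i) and (9). This gives
$$\sum\beta_Q^4G_Q^2\lesssim1+M^2+\sum\zeta_Q^2G_Q^2\le C\epsilon^2B^2+C_\epsilon(1+M^2).$$
Take $\epsilon$ small and use Lemma 8(iii). We obtain
$$\sum a_Q^2\lesssim1+M^2,\qquad a_Q:=w_Q+b_Q+\ell\beta_Q+\beta_Q^2|G_Q|.\tag{11}$$

**Step 2: the terms $\chi_Q$.** Let $(p,q)\in\mathcal P_Q$ attain $\chi_Q>0$, so that $u=u(p,q)\in(0,\infty)$. Let $p'$ and $q'$ attain $\rho=\rho(p,q)$ and $\rho'=\rho(q,p)$, with ratios $\epsilon$ and $\epsilon'$. If $\rho'=0$, ignore $q'$. Call $p'$ *aligned* if $u(p,p')\ge u/4$ and, in case $u\le4$, also $u(p,p')\le4u$. Define this for $q'$ in the same way.

If $p'$ is not aligned, (2) gives $|\phi(p,p')-\phi(p,q)|\gtrsim\phi(p,q)\,u(1+u)$. Hence $\chi_Q\lesssim b_Q^2+b_P^2\ell_P/\ell$, where $P$ is the class of $(p,p')$. These terms sum to $O(B^2)$. If $q'$ is not aligned, the same argument bounds $\phi^2\rho\rho'$.

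Let $p'$ be aligned, and put $\lambda=|y_p-y_{p'}|/|y_p-y_q|$. Then
$$\epsilon/2\le\lambda\le2\epsilon,\qquad |t_p-t_{p'}|/|t_p-t_q|\le\min(\lambda/2,1/16).$$
Move $p$ linearly to $p'$ with a parameter $s\in[0,1]$. Then $\partial_su$ has constant sign and size $\asymp u\epsilon$. By (3),
$$|\phi(p',q)-\phi(p,q)|\gtrsim\phi\min(1,u\epsilon)=\phi\sqrt{\epsilon\rho}.$$
On the other hand, (8) gives
$$2|D(p,q)-D(p',q)|=|F(\delta_p-\delta_{p'},\delta_p+\delta_{p'}-2\delta_q)|\lesssim\ell\sqrt\epsilon\,a_Q .$$
Since $\phi=D/U+c$, we obtain $\phi\sqrt\rho\lesssim a_Q$. Likewise $\phi\sqrt{\rho'}\lesssim a_Q$ if $q'$ is aligned.

It remains to bound $\phi^2\rho\rho'$ when both points are aligned and $\rho,\rho'$ exceed a large constant. Then $u$ is large, $\beta_Q\ge1$, and $\epsilon,\epsilon'$ are small. Move $q$ to $q'$ as well, with a parameter $s'$. We have $|\partial_s\partial_{s'}u|\lesssim u\epsilon\epsilon'$. By (2),
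$$\partial_s\partial_{s'}\phi=\Psi''\,\partial_su\,\partial_{s'}u+\Psi'\,\partial_s\partial_{s'}u$$
has constant sign and size $\asymp\Psi u^2\epsilon\epsilon'$. Restricting the integration to $s\le1/(u\epsilon)$ and $s'\le1/(u\epsilon')$ shows that the double difference of $\phi$ is $\gtrsim\phi\sqrt{\epsilon\epsilon'\rho\rho'}$ in absolute value.

By (7) and (10), the double difference of $D$ is $O(\ell\sqrt{\epsilon\epsilon'}a_Q)$. That of $c$ vanishes. The product rule for $D/U$ now gives $\phi\sqrt{\rho\rho'}\lesssim a_Q$. Altogether, $\sum\chi_Q\lesssim1+M^2$.

**Step 3: truncation of $h_Q$.** For each cell $e$ with $\xi_e>0$, choose a pair $(p_e,p_e')$ attaining $\xi_e$ and put $m_e=\ell_e\xi_e$. Let $\pi(e)$ be the smallest active cell containing $e$ of size at least $32\ell_e$. Cells $e$ for which there is none enter no relevant $h_Q$ and are discarded. For active $Q$ we have $\ell h_Q=\sum_{\pi(e)\subset Q}m_e$.

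The map $\pi$ has bounded multiplicity. Indeed, let $\pi(e)=\pi(f)=Q$ and $\ell_e\le\ell_f$. No point of $S$ has distance in $[32\ell_e,\ell)$ from $p_e$. Applied to $p_f$, this gives $d(p_e,p_f)<32\ell_e$. Applied to $p'_f$, it then gives $\ell_f<64\ell_e$. As a consequence,
$$\text{each cell $P$ contains only $O(1)$ cells $e$ with }\pi(e)\not\subset P.\tag{12}$$

Put $s_Q=\ell^{-1}\sum_{\pi(e)=Q}m_e$. If $\pi(e)=Q$, some $q\in S$ has $d(p_e,q)\in[\ell/2,3\ell)$, because $Q$ is active. Let $P$ be the class of $(p_e,q)$. By (4), $m_e/\ell\lesssim b_e+b_P+\sqrt{\chi_P}$. Hence $\sum s_Q^2\lesssim1+M^2$.

We now proceed from small cells to large ones. Let $\mathcal C(Q)$ consist of those $e$ with $\pi(e)\subset Q$ for which no cell $P$ with $e\subset P\subsetneq Q$ has been stopped. Put $\tilde h_Q=\ell^{-1}\sum_{e\in\mathcal C(Q)}m_e$. *Stop* $Q$ if it is full or $\tilde h_Q>1$. Then
$$\tilde h_Q\le s_Q+\frac12\sum_{\text{unstopped children }P}\tilde h_P\lesssim1 .\tag{13}$$
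Assign each omitted $e$ to the smallest stopped cell containing it. By (12), $h_Q\le\tilde h_Q+C\sum_{P\subset Q\text{ stopped}}\ell_P/\ell$ for active $Q$. With (6),
$$\sum_{\rm active}\min(1,h_Q^2)\lesssim\sum\tilde h_Q^2+\#\{\text{stopped cells}\}\lesssim\sum\tilde h_Q^2+B^2 .$$

**Step 4: the bound on $\sum\tilde h_Q^2$.** Put $T_Q=2^{-k}\sum_P\tilde h_P$, summing over the unstopped $k$-th generation descendants of $Q$. By (13),
$$\sum\tilde h_Q^2\le C(1+M^2)+2\sum T_Q^2.\tag{14}$$
The cells with $T_Q^2\le\frac18\sum_P\tilde h_P^2$ contribute at most $\frac18\sum\tilde h^2$ to $\sum T_Q^2$.

Every other cell $Q$ is thick, by Cauchy–Schwarz, and satisfies $\sum_P\tilde h_P>2^{k-2}\max_P\tilde h_P$. The number of descendants not separated from a given one is bounded independently of $k$. For large $k$ there are thus separated descendants $P_1,P_2$ with $\tilde h_{P_1}\asymp\tilde h_{P_2}\asymp T_Q$.

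Put $\mathcal E_P=\sum_{P'\subset P}\tilde h_{P'}^2\ell_{P'}/\ell_P$, so that $\sum\mathcal E_P\le2\sum\tilde h^2$. If $\mathcal E_{P_i}>L\tilde h_{P_i}$ for some $i$, then $T_Q^2\lesssim\mathcal E_{P_i}/L$. For a large constant $L$, these cells also contribute at most $\frac18\sum\tilde h^2$.

For the remaining cells we prove
$$T_Q\lesssim w_Q+\zeta_Q+T_Q|G_Q|.\tag{15}$$
Since $T_Q\lesssim1$, this bound, (9), (11) and (14) complete the proof of the lower bound.

Rescale so that $\ell=1$. For $P=P_i$ define
$$\mu_i=\tilde h_P^{-1/2}\sum_{e\in\mathcal C(P)}\lambda_e(\delta_{p_e}-\delta_{p'_e}),\qquad\lambda_e=\frac{m_e}{y_{p_e}-y_{p_e'}} .$$
By (3), $\lambda_e^2\ell_e\lesssim m_e$. Also $\mu_i(y)\asymp\sqrt{T_Q}$.

Let $\mathcal A$ be the family of cells $P'$ with $e\subset P'\subset P$ for some $e\in\mathcal C(P)$. Each meets $S$ and has a grandchild which does not. No point lies in more than two of these empty grandchildren. Hence $\sum_{\mathcal A}\ell_{P'}^3\lesssim1$. Moreover, the parabolic Hardy–Littlewood maximal operator is bounded on $L^{8/7}$. Applying it to $|\nabla^2f|^{7/4}1_{P^*}$ and integrating over the empty grandchildren gives
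$$\sum_{\mathcal A}E'_{P'}(f)^2\lesssim E_P(f)^2 .$$

Apply (7) to each $e$, and telescope the averages of $\partial_yf$ from $e$ up to $P$. With Cauchy–Schwarz,
$$\tilde h_P^{1/2}|\mu_i(f)|\lesssim\tilde h_P|g_P(f)|+\Big(\sum_{\mathcal C(P)}m_e+\sum_{P'\in\mathcal A}\frac{m(P')^2}{\ell_{P'}}\Big)^{1/2}E_P(f),$$
where $m(P')$ is the sum of the $m_e$ over $e\in\mathcal C(P)$ with $e\subset P'$. By (12), $m(P')$ is at most $\ell_{P'}\tilde h_{P'}$ plus $O(1)$ single terms $m_e$. So the bracket is $\lesssim\tilde h_P+\mathcal E_P\lesssim\tilde h_P$. Thus (10) applies, and
$$|D(\mu_1,\mu_2)|=|F(\mu_1,\mu_2)|\lesssim w_Q+T_Q|G_Q| .$$

For the opposite bound, integrate along the segments from $p_e'$ to $p_e$. This writes $\mu_i(f)=\int\partial_yf\,d\varpi_i+\int\partial_tf\,d\varpi_i'$. The measure $\varpi_i$ is positive with mass $\asymp\sqrt{T_Q}$. The total variation of $\varpi'_i$ is $\lesssim(\sum_e\ell_e^3)^{1/2}\lesssim1$.

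Recall that $D=U\,(1-c-(y_p-y_q)^2\psi)$. By Lemma 8(i), on these segments $|1-c|\lesssim\zeta_Q$, while $|y_p-y_q|$ and the rescaled slope of $c$ are $O(\sqrt{\zeta_Q})$. Therefore
$$\partial_{y_p}\partial_{y_q}D=2U\psi+O(\sqrt{\zeta_Q}),\qquad \partial_{y_p}\partial_{t_q}D,\ \partial_{t_p}\partial_{y_q}D=O(\sqrt{\zeta_Q}),\qquad\partial_{t_p}\partial_{t_q}D=O(\zeta_Q).$$
Here $U\psi\asymp1$. If $\zeta_Q$ is small, it follows that $D(\mu_1,\mu_2)\ge T_Q/C-C\zeta_Q$, which proves (15). Otherwise (15) is trivial. ∎

### 5.3 Proof of the upper bound in Proposition 7

Take a smooth Whitney partition of unity off the diagonal. Its members are supported in boxes $W=A\times A'$ of bounded overlap. Here $A,A'$ are $d$-balls of a common radius $r$, and $200r\le d\lesssim r$ on $W$. We keep the boxes for which $S_A=S\cap A$ and $S_{A'}=S\cap A'$ are both non-empty. Each box meets $O(1)$ classes and each class meets $O(1)$ boxes.

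After rescaling to $r=1$, let $\|R\|_W$ be the least $\mathcal W\otimes\mathcal W$ norm of a function equal to $R$ on $S_A\times S_{A'}$. Multiply these extensions by $U$ and by the partition of unity, and add them up. The norm of $\mathcal W\otimes\mathcal W$ is local. The map $f\mapsto r^{1/2}f(t/r^2,y/r)$ is a contraction of $\mathcal W$ for $r\le1$. Hence
$$M^2\lesssim\sum_W\|R\|_W^2 .\tag{16}$$
In the same way, a kernel of order $i\ge1$ with zero diagonal has squared $S$-norm $\lesssim\sum_Wr^{2i-2}$. In particular, by Lemma 6,
$$\|\partial_\eta^j\Sigma_\eta\|_S\lesssim_j\sqrt N.\tag{17}$$

Fix $W$ and measure lengths in units of $r$. Let $(p_0,q_0)$ minimize $u$ on $S_A\times S_{A'}$. Denote the values at this pair by $u_0,\phi_0,c_0,R_0$, and the diameters of $S_A,S_{A'}$ by $\Delta,\Delta'$.

Let $a_W^2$ be the sum of $b_Q^2+\chi_Q+\ell_Q^2\beta_Q^2+\ell_Q^4$, in the original units, over the classes meeting $S_A\times S_{A'}$ or $S_{A'}\times S_A$. Then $|R_0|\lesssim a_W$. By Lemma 8(iii), $\sum a_W^2\lesssim1+B^2+\sum\chi_Q$.

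We use the following device. Let $\vartheta$ be smooth and equal to 1 on $S_A\setminus\{p_0\}$, and put $Tg=(g-g(p_0))\vartheta$. Suppose that the derivatives of $Tg$ of order at most two are bounded pointwise by $\Xi\,[g]$. Here $[g]\ge|g(p_0)|$ is a weighted supremum of the same derivatives of $g$. Let $T',\Xi'$ be the corresponding objects at $q_0$. Applying these bounds in one variable after the other, we get for a kernel $g$ and the product seminorm
$$\|g-g(p_0,q_0)\|_W\lesssim[g]\big(\|\Xi\|_{L^2}+\|\Xi'\|_{L^2}+\|\Xi\|_{L^2}\|\Xi'\|_{L^2}\big).\tag{18}$$
Let $\vartheta_\epsilon$ be a standard cutoff, equal to 1 within distance $\epsilon$ of $p_0$ and to 0 beyond $2\epsilon$. The choice $\vartheta=\vartheta_\Delta$ gives $\Xi\lesssim1/\Delta$ on a set of volume $O(\Delta^3)$. So, for $g$ with bounded derivatives,
$$\|g-g(p_0,q_0)\|_W^2\lesssim\Delta+\Delta'.\tag{19}$$

Fix a large constant $C_0$.

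**Case 1: $1\le u_0\le C_0$.** By (19) and (4), $\|R\|_W\lesssim a_W$.

**Case 2: $u_0>C_0$.** Here $\|c-c_0\|_W\lesssim r\lesssim a_W$. If $u_0=\infty$, then $\phi$ vanishes on $S_A\times S_{A'}$ and we are done. So let $u_0<\infty$.

Suppose first that some $p\in S_A$ has $d(p_0,p)\ge1/u_0$ and $u(p_0,p)<u_0/4$. Let $P$ be the class of $(p_0,p)$. Cutting $\phi$ off smoothly where $u\le u_0/2$ gives
$$\|\phi-\phi_0\|_W\lesssim u_0^4\Psi(u_0/2)\lesssim u_0^{-1}\big(\Psi(u_0/4)-\Psi(u_0)\big)\le u_0^{-1}(a_W+b_P).$$
In the original units, the square is $\lesssim a_W^2+b_P^2\ell_P/r$. The last terms sum to $O(B^2)$, since $P$ is used by $O(1)$ boxes per scale. The same applies to $S_{A'}$.

Otherwise, every point at distance at least $1/u_0$ from $p_0$ or $q_0$ is aligned in the sense of Step 2. By minimality of $u_0$, it lies on the side facing away from the other ball. Displacements of size $O(1/u_0)$ change $u$ by $O(1)$. Hence, on the $2/u_0$-neighbourhoods of $S_A$ and $S_{A'}$,
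$$u_0+u_0\big(d(p,p_0)+d(q,q_0)\big)/C-C\le u(p,q)\le2u_0 .$$
Cut $\phi$ off to these neighbourhoods. Then $[\phi]\lesssim\phi_0$, where the seminorm gives derivatives of order $j$ the weight $u_0^{-j}e^{u_0d(p,p_0)/C'}$ in the first variable, and similarly in the second.

If some point of $S_A$ has distance in $[1/(4u_0),4/u_0]$ from $p_0$, take $\vartheta=\vartheta_2$. Then $\|\Xi\|^2\lesssim u_0\lesssim\rho(p_0,q_0)$.

If not, let $\epsilon_-$ be the largest positive distance below this interval and $\epsilon_+$ the smallest above it. Take $\vartheta=\vartheta_{\epsilon_-}+(\vartheta_2-\vartheta_{\epsilon_+/2})$, omitting a summand if its distance does not exist. Then
$$\|\Xi\|^2\lesssim u_0^2\epsilon_-+\epsilon_+^{-1}+u_0e^{-u_0\epsilon_+/C}\lesssim\rho(p_0,q_0).$$
In both situations, (18) gives $\|\phi-\phi_0\|_W\lesssim a_W$.

**Case 3: $u_0<1$.** Now $u\le2$ on $W$. Since $\|R\|_W\lesssim1$, we may assume $a_W\le\epsilon_0:=\Psi(2)/4$.

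Let $\omega$ be the least squared $\mathcal W$-norm of an extension of $y-y_{p_0}$ from $S_A$, and define $\omega'$ likewise. As in (19), $\omega\lesssim\Delta$. Expand $(y_p-y_q)^2$ around $(p_0,q_0)$ in $1-\phi=(y_p-y_q)^2\psi$, and apply (19) to $\psi$. This gives
$$\|R-R_0\|_W^2\lesssim u_0^2(\Delta+\Delta')+(u_0+r^2)(\omega+\omega')+(\omega+\omega')^2\lesssim a_W^2+\frac{\omega^2}\Delta+\frac{\omega'^2}{\Delta'},$$
with $0/0=0$. It remains to bound $\sum_W\omega^2/\Delta$.

Take nested maximal $2^{-j}$-separated subsets $S_j$ of $S_A$, starting from $\{p_0\}$ at a scale in $(\Delta,2\Delta]$. Take smooth bumps $\varphi_{j,p}$, $p\in S_j$, of scale $2^{-j}$, which sum to 1 on $S_A$. By telescoping,
$$y-y_{p_0}=\sum_j\sum_{p\in S_j,\ p'\in S_{j+1}}(y_{p'}-y_p)\,\varphi_{j,p}\,\varphi_{j+1,p'}\qquad\text{on }S_A .$$
The bumps of one level have bounded overlap. For different levels, integration by parts shows that the normalized inner products in $\mathcal W$ are $O(4^{-|j-j'|})$. With (3) we obtain
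$$\omega\lesssim\sum_e\ell_e\max_{\mathcal P_e\cap S_A^2}(1-\phi).$$

Only $O(1)$ cells in this sum have $\ell_e>\Delta/128$. For these, compare the pair $(p,p')$ with $(p,q_0)$. By (4), $1-\phi(p,p')\lesssim a_W/\sqrt\Delta+b_e$.

For the other cells, the same comparison gives $1-\phi\lesssim\xi_e+1\{b_e\ge\epsilon_0\}$. Each of them lies in an active cell $P$ with $\Delta/4<\ell_P\le\Delta$, and is counted in $h_P$.

Put $z_P=\sum_{e\subset P,\ b_e\ge\epsilon_0}\ell_e/\ell_P$, so that $\sum z_P\lesssim B^2$. Using $\omega\lesssim\Delta$ once more, and returning to the original units,
$$\frac{\omega^2}\Delta\lesssim a_W^2+\sum_P\frac{\ell_P}r\big(b_P^2+\min(1,h_P^2)+z_P\big).$$
The sum is over the $O(1)$ active cells of size $\asymp r\Delta$ which meet $S_A$. Each $P$ is used by $O(1)$ boxes per scale. Summation over $W$ and (16) finish the proof. ∎

### 5.4 Proofs of Theorems 1 and 2 and of Corollary 3

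*Theorem 1.* Let $Y=\mathrm{diag}(y_p)$ and $T=\Sigma^{-1/2}Y\Sigma^{1/2}$. We have $\partial_\alpha\Sigma=\Sigma$ and $\partial_\kappa\Sigma=-(Y\Sigma+\Sigma Y)/2$. This gives the first two formulas, and
$$\mathcal I_{22}=\tfrac18\|T+T^\top\|_{\rm HS}^2=\tfrac12\,\mathrm{tr}\,Y^2+\tfrac18\|\Sigma^{-1/2}(Y\Sigma-\Sigma Y)\Sigma^{-1/2}\|_{\rm HS}^2 .$$
By Lemma 6, the commutator is a kernel of order 2 plus a term of bounded $S$-norm. Its squared norm is thus $\lesssim1+\sum_Wr^2\lesssim\sum_{j\ge0}4^{-j}\min(N,8^j)\lesssim N^{1/3}$. ∎

*Theorem 2.* Suppose first that $|v|\le K|v_3|$. By (LLM), $(V_{\eta'}-V_\eta)/v_3=UR$ with
$$c(y)=\frac{v_2y-v_1}{v_3},\qquad U=V_\eta\int_0^1e^{sv_3R}\,ds .$$
Lemma 6 provides the operator bound. Proposition 7, Lemma 6 and (5) give the claim.

If $v_3=0$, then $\Sigma_{\eta'}=Y_v\Sigma_\eta Y_v$, where $Y_v=\mathrm{diag}(e^{x_p/2})$ and $x_p=v_1-v_2y_p$. A squared Hilbert–Schmidt norm dominates the sum of the squared moduli of the eigenvalues. Applied to $\Sigma^{-1/2}Y_v\Sigma^{1/2}$, this gives
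$$\mathrm{KL}(P_{\eta'},P_\eta)\ge\tfrac12\sum_p(e^{x_p}-1-x_p)\gtrsim N|v|^2,$$
by Assumption 1. By (17), $\|\Sigma_{\eta'}-\Sigma_\eta\|^2_S\asymp N|v|^2$ then holds whenever $|v|>K|v_3|$, for a large constant $K$.

In this range $\mathcal K\asymp N|v|^2$ as well. The upper bound holds because there are $O(N)$ classes. For the lower bound, pair each point with a nearest neighbour. These $N$ pairs lie in distinct classes, so $\mathcal K\ge\sum_p(x_p^2/2-v_3^2)$.

Letting $\eta'\to\eta$ in a slightly larger box gives the statement on $\mathcal I$. Finally, $J=\min_{v_3=1}v^\top\mathcal Iv$. Both $J$ and $\mathcal G$ are $O(N)$, so both minimizers are bounded. Hence $1+J\asymp1+\mathcal G$. ∎

*Corollary 3.* Consistent tests exist exactly when the Hellinger affinity tends to zero. Bounded divergences in both directions imply mutual contiguity. Now use (5) and Theorem 2, along subsequences where necessary. ∎

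### 5.5 Proof of Theorem 4

**Step 1: stability in $\tau$.** We first show that, for bounded $c$,
$$\sum\xi_Q^2\le N^{o(1)}\Big(1+B^2+\sum\chi_Q\Big).\tag{20}$$
Only $L=O(\log N)$ generations contain active cells. Put $z_p=|c(y_p)(1-c(y_p))|$. On $\mathcal P_Q$ we have $|\phi(1-\phi)-z_p|\lesssim b_Q$. So it suffices to bound $\sum_pz_p^2$.

Say that $p$ *sees* a generation if some pair $(p,q)$ belongs to a class of that generation. A set within which every point sees at most $j$ generations has at most $C^j$ points. This follows by induction, on covering the set by $C$ subsets of less than a quarter of its diameter.

Take $j=\lceil\sqrt L\rceil$. At most $C^{4j}$ points see no more than $4j$ generations. For any other point $p$, consider every fourth of the finest $4j+1$ generations that it sees. Two consecutive ones differ by at least 4 and at most $L/j$. By (4), $z_p^2\lesssim2^{L/j}(b_Q^2+\chi_Q)$, where $Q\ni p$ belongs to the coarser of the two. The points charged to $Q$ see at most $4j$ generations among themselves, so there are at most $C^{4j}$ of them. This proves (20).

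Now let $\phi,\phi'$ be two of our explanatory variables. Suppose that $\phi'\lesssim\phi\log N$ on $\{u\le C\log N\}$, for a large $C$. Then, for bounded $v$ with $v_3=1$,
$$\mathcal K(v;\phi')\le N^{o(1)}\big(1+\mathcal K(v;\phi)\big).\tag{21}$$
Indeed, pairs with larger $u$ have $(1+u)^2\phi'\le N^{-2}$ and are negligible. Since $1-\phi'\asymp1-\phi$, the terms of $\mathcal R$ compare directly. For the residuals, use $|\phi-\phi'|\lesssim\phi(1-\phi)+\phi'(1-\phi')$ and (20).

We have $|\partial_\tau\log\phi_\tau|\lesssim u$. So (21) applies to $(\phi,\phi')=(\phi_{\tau,\tau'},\phi_\tau)$. It also applies to $(\phi_\tau,\phi_{\tau+s})$ for $|s|\le1/\log N$. Note that $J\asymp\mathcal G\ge N^a$. The first choice and Section 5.4 give
$$\|\Sigma_{\eta'}-\Sigma_\eta\|_S\ge N^{-o(1)}\sqrt J\,|\eta'-\eta|\qquad\text{for all }\eta'\in\Theta.\tag{22}$$

Let $v^*$ be the bounded minimizer defining $J$, and put $f(s)=\partial_{v^*}\Sigma_{\eta+sv^*}$. The second choice gives $\|f(s)\|_S\le N^{o(1)}\sqrt J$ for $|s|\le1/\log N$. On an interval of length $\epsilon$,
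$$\sup\|f'\|\lesssim_j\epsilon^{-1}\sup\|f\|+\epsilon^{j-1}\sup\|f^{(j)}\| .$$
Take $\epsilon=N^{-1/j}$ with $j$ arbitrarily large and use (17). This gives
$$\|f'(s)\|_S\le N^{o(1)}\sqrt J\qquad\text{for }|s|\le1/\log N.\tag{23}$$

**Step 2: the case $\nu_*=\nu$.** Write $\eta'-\eta=\mathcal I^{-1/2}x=sv^*+z$ with $z_3=0$. Then $|x|^2\asymp Js^2+N|z|^2$. Put
$$\mathbf B=\Sigma_\eta^{-1/2}(\Sigma_{\eta'}-\Sigma_\eta)\Sigma_\eta^{-1/2},\qquad\mathbf A=\mathrm{Id}-(\mathrm{Id}+\mathbf B)^{-1}.$$
Let $\dot{\mathbf B}$ be the linearization of $\mathbf B$ at $\eta$, so that $\|\dot{\mathbf B}\|_{\rm HS}^2=2|x|^2$. The spectral norms of $\mathbf B$ and $\dot{\mathbf B}$ are $O(|\eta'-\eta|)$. By (17) and (23),
$$\|\mathbf B-\dot{\mathbf B}\|_{\rm HS}+\|\mathbf A-\dot{\mathbf B}\|_{\rm HS}\le N^{-a/4}|x|\qquad\text{if }|\eta'-\eta|\le N^{-a/3}.\tag{24}$$

Let $\mathbf Z$ be the data standardized by $\Sigma_\eta^{-1/2}$, and put $\mathcal Q(T)=(\mathbf Z^\top T\mathbf Z-\mathrm{tr}\,T)/2$. The log-likelihood ratio equals $\mathcal Q(\mathbf A)-\mathrm{KL}(P_\eta,P_{\eta'})$.

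Gaussian quadratic forms satisfy $P(|\mathcal Q(T)|>t\|T\|_{\rm HS})\le2e^{-t/C}$. Take a union bound over a grid of mesh $N^{-4}$ in $\Theta$, and use Lipschitz continuity in $\eta'$. With probability tending to one,
$$|\mathcal Q(T)|\le C\log N\,\|T\|_{\rm HS}+N^{-1}\qquad\text{for all }\eta'\in\Theta\text{ and }T\in\{\mathbf A,\mathbf A-\dot{\mathbf B}\}.$$

At $\hat\eta$ the log-likelihood ratio is non-negative. So (5) gives $\|\mathbf B\|_{\rm HS}\lesssim\log N$ there. By (22), $|\hat\eta-\eta|\le N^{-a/3}$. By (24), $|\hat x|\lesssim\log N$.

Uniformly in $|x|\le C\log N$, (24) shows that the log-likelihood ratio is $\mathcal Q(\dot{\mathbf B})-|x|^2/2+o_P(1)$. Define $\mathcal Z_N$ by $x^\top\mathcal Z_N=\mathcal Q(\dot{\mathbf B})$. For fixed $x$, this has variance $|x|^2$ and the spectral norm of $\dot{\mathbf B}$ tends to zero. Hence $\mathcal Z_N$ is asymptotically standard normal. Comparing the values at $\hat x$ and at $\mathcal Z_N$ gives $\hat x=\mathcal Z_N+o_P(1)$.

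By (17) and (23), the derivatives of $\Sigma$ at $\hat\eta$ and at $\eta$ have relative difference $o_P(1)$. This holds in the direction $v^*$ and in all directions with $z_3=0$. It proves the claim on $\hat{\mathcal I}$.

**Step 3: the case $\nu_*\ne\nu$.** By Lemma 6, changing $\nu$ changes $\Sigma_\eta$ and its first derivatives by $O(1)$ in $\|\cdot\|_S$. Since $J\to\infty$, the two information matrices are asymptotically equivalent. For the same reason, the two normalized scores differ by a deterministic vector plus $o_P(1)$.

The laws of the stationary path on $[0,1]$ are equivalent when $(\sigma^2,\theta_2,\theta_1)$ agree (Hildebrandt and Trabs 2021, Proposition 2.3(i)). So the $o_P(1)$ statements which Step 2 gives under $\nu_*$ persist under $\nu$.

Under $\nu_*$, the normalized score is a centred quadratic form in a fixed Gaussian field, with spectral norm tending to zero. Deleting finitely many coordinates of the field changes it by $o_P(1)$. Its convergence is therefore mixing, and persists under equivalent laws. Both scores are thus asymptotically centred under $\nu$, and the deterministic vector tends to zero. ∎

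### 5.6 Proof of Corollary 5

In (a), take $c=1$. Cells smaller than a constant times $1/m$ have only pairs with $u=0$ and contribute nothing to $\mathcal K$. Each of the other $O(m^3)$ cells contributes $O(1)$. In (b), take $c=0$ and argue in the same way at the scale $n^{-1/2}$. In (c), $J\lesssim N=mn$.

Conversely, in all three cases there is a fixed rectangle in which every cell of a suitable size is full. These sizes are of order $1/m$, $n^{-1/2}$ and $(mn)^{-1/3}$, respectively. Now (6) gives the lower bounds.

For the last claim in (a), put $v^0=(-1,0,1)$. Up to a term of bounded $S$-norm, $\partial_{v^0}\Sigma=V_\eta(1-\phi)/4$. On $S^2$ this is a sum of $O(m^3)$ Whitney pieces. Each piece is uniformly smooth after rescaling, and so has bounded trace norm. Hence the first two entries of $\mathcal Iv^0$ are $O(m^3+\sqrt N)$. By Theorem 1, $|v_2^*|\lesssim(m^3+\sqrt N)/N$. Block inversion gives
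$$(\mathcal I^{-1})_{22}=\frac{2+o(1)}{\sum_p(y_p-\bar y)^2}+\frac{(v_2^*)^2}J,$$
and the last term is $o(1/N)$.

In (d), active cells have size $\gtrsim\ell_0=n^{-1/2}$. At most $O(\ell^{-2})$ cells of size $\ell$ meet $S$, and each contains $O((\ell/\ell')^2)$ such cells of size $\ell'$. Their pairs have $u\lesssim\ell^{4H-2}$. With $c=1$ and sums over dyadic sizes,
$$B^2+\sum\chi_Q\lesssim\sum_{\ell\gtrsim\ell_0}\ell^{8H-6},\qquad h_Q\lesssim\ell\,\Gamma_\ell,\qquad\Gamma_\ell:=\sum_{\ell_0\lesssim\ell'\le\ell}\ell'^{\,4H-3}.$$
Thus $\sum\min(1,h_Q^2)\lesssim\sum_\ell\min(\ell^{-2},\Gamma_\ell^2)$.

For $H>3/4$ all these sums are bounded. Corollary 3, with $\eta'-\eta$ proportional to $v^0$, then excludes consistent estimation of $\theta_2$. For $H<3/4$ we have $\Gamma_\ell^2\asymp n^{3-4H}$. For $H=3/4$ we have $\Gamma_\ell\asymp1+\log_+(\ell/\ell_0)$. This gives the upper bounds.

For the lower bounds, Hölder continuity transfers the integral condition to the grid, for all small lags exceeding a large multiple of $1/n$. Each class of size $\ell'$ contains $O(n\ell'^2)$ pairs of a given lag. Hence $\sum_{\ell_P=\ell'}\ell'\xi_P\gtrsim\ell'^{\,4H-3}$ for $C\ell_0\le\ell'\le1/C$. In this range every cell meeting $S$ is active. By Cauchy–Schwarz, $\sum_{\ell_Q=\ell}h_Q^2\gtrsim\Gamma_\ell^2$ for $C'\ell_0\le\ell\le1/C$.

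The truncation at 1 has no effect as long as $\ell\,\Gamma_\ell$ is small. Since $H>1/2$, this covers $\asymp\log n$ consecutive scales above $C'\ell_0$. Summing over them gives $n^{3-4H}\log n$ and $(\log n)^3$, respectively. ∎
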